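# Double shrinkage of large minimum variance portfolios under convex restrictions and finite variance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bodnar, Parolya and Thorsén combined ridge regularization of the global minimum variance portfolio with shrinkage towards a target. They derived a deterministic equivalent and a bona fide estimator of its out-of-sample variance, assuming unrestricted weights, independent coordinates with $4+\varepsilon$ moments and a bounded spectrum. We obtain the deterministic equivalent under arbitrary convex constraints and trading costs, uniformly in both shrinkage parameters. Finite variance suffices, $o(n)$ eigenvalues may be arbitrarily large, and independence of the coordinates is replaced by a condition which is also necessary. For position bounds, proportional costs, and leverage, turnover and sector limits, we prove that the closed-form estimator remains consistent once its correction factor is computed from the unrestricted positions. The data-driven portfolio attains the loss of the best pair of shrinkage parameters.

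**Keywords:** shrinkage estimator; minimum variance portfolio; portfolio constraints; universality; heavy tails

## 1 Introduction

An investor who follows Markowitz (1952) and cares only about risk minimizes $w^\top\Sigma w$ subject to $\mathbf 1^\top w=1$. The solution is the global minimum variance (GMV) portfolio. In practice the $p\times p$ matrix $\Sigma$ is replaced by

$$S=\frac1n\sum_{t=1}^n(y_t-\bar y)(y_t-\bar y)^\top,$$

computed from returns $y_1,\dots,y_n$. The resulting weights are noisy when $p$ is comparable to $n$.

Two remedies are to shrink $S$ (Ledoit and Wolf, 2004) and to shrink the weights (Bodnar, Parolya and Schmid, 2018). Bodnar, Parolya and Thorsén (2022), henceforth BPT, use both. Most portfolios are also subject to restrictions, such as a ban on short sales (Jagannathan and Ma, 2003) or a leverage limit (Fan, Zhang and Yu, 2012). We therefore study

$$\hat w_\lambda=\arg\min_w\{w^\top Sw+\eta\|w\|^2+2\pi(w)\},\qquad \eta=\frac1\lambda-1.\tag{1.1}$$

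Here $\pi$ is any deterministic closed proper convex function whose domain lies in $\{\mathbf 1^\top w=1\}$. Its domain describes the constraints and its values describe the costs. For a deterministic target portfolio $b$, the loss of double shrinkage is

$$L(\lambda,\psi)=(\psi\hat w_\lambda+(1-\psi)b)^\top\Sigma\,(\psi\hat w_\lambda+(1-\psi)b).\tag{1.2}$$

BPT treat the budget constraint alone. Then $\hat w_\lambda$ is a normalized resolvent, and their Theorems 2.1 and 3.3 give a deterministic equivalent and an estimator of the loss for each fixed $\lambda$. Related results are due to Rubio, Mestre and Palomar (2012). For ridge regression, Patil et al. (2021) prove uniformity in the penalty, and Stark and Dörnemann (2026) obtain rates under four moments and a bounded spectrum. These methods rely on an explicit formula for the solution, which is lost once short sales are forbidden.

Nonquadratic problems are well understood for Gaussian data. Fixed-point descriptions follow from Gordon's inequality (Thrampoulidis, Oymak and Hassibi, 2015; Celentano, Montanari and Wei, 2023). Risk estimators based on degrees of freedom were obtained by Bayati, Erdogdu and Montanari (2013) and, for general convex penalties, by Bellec (2023). Kondor, Papp and Caccioli (2017) analyse long-only portfolios by the replica method. Our equations and our estimator have the form suggested by this literature.

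Less is known for other distributions. Oymak and Tropp (2018) prove universality of restricted singular values over convex sets, for independent symmetric entries with more than four moments. Han and Shen (2023) treat separable penalties and designs with independent entries. Abbasi, Salehi and Hassibi (2019) and Montanari and Saeed (2022) allow dependent coordinates, under stronger moment assumptions and additional conditions on the penalty or on the projections of the data.

Our contributions are as follows.

1. We find the deterministic equivalent of (1.2) for every convex $\pi$. Beyond uniform integrability, the only distributional condition is concentration of quadratic forms, and this condition is necessary.
2. For the usual piecewise linear restrictions we prove consistency of a closed-form estimator which needs one fit and no resampling. We know of no earlier result of this kind for correlated data with only two moments.
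3. Both results are uniform in $(\lambda,\psi)$ and allow $o(n)$ unbounded eigenvalues. They require no bound on the relative loss of the target.

Section 2 contains the deterministic equivalent and Section 3 the estimator. Section 4 discusses special cases, and Section 5 concludes. The proofs are collected in Section 6.

## 2 Out-of-sample variance under convex restrictions

Let $y_t=\mu+\Sigma^{1/2}x_t$, where $x_1,\dots,x_n$ are i.i.d. vectors with mean zero and identity covariance. Put $X=[x_1,\dots,x_n]$. All of $p,\mu,\Sigma,\pi,b$ and the law of $x_t$ may depend on $n$. For a constant $\kappa>1$ we assume:

**(A1)** $p\le\kappa n$. All eigenvalues of $\Sigma$ are at least $1/\kappa$, and only $o(n)$ of them exceed $\kappa$. The parameter $\lambda$ ranges over a fixed compact interval $\Lambda\subset(0,1)$. If $p\le(1-1/\kappa)n$, then $\Lambda\subset(0,1]$ is allowed.

**(A2)** The variables $(u^\top x_1)^2$ are uniformly integrable over $n$ and unit vectors $u$.

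**(A3)** $\sup_{\|M\|\le1}n^{-1}E|x_1^\top Mx_1-\operatorname{tr}M|\to0$.

For random quantities, $\to$ means convergence in probability, and "with high probability" (w.h.p.) means with probability tending to one. Suppose in addition that, for some $\varepsilon>0$,

$$\sup_n\sup_{\|u\|=1}E|u^\top x_1|^{4+\varepsilon}<\infty.\tag{2.1}$$

Then both expressions may be read throughout with *summable* exceptional probabilities, so the limits hold almost surely. The letters $c,C$ denote positive constants which do not depend on $n$.

Let $h\sim N(0,I_p/n)$. For $v,\tau>0$ define the random portfolio

$$\bar w_\lambda=\arg\min_w\{v\|\Sigma^{1/2}w-\tau h\|^2+\eta\|w\|^2+2\pi(w)\},\tag{2.2}$$

and choose $(v,\tau)=(v_\lambda,\tau_\lambda)$ to solve

$$\Big(1-\frac1n\Big)\tau^2=E\,\bar w_\lambda^\top\Sigma\bar w_\lambda,\qquad v=1-\frac1n-\frac{E\,h^\top\Sigma^{1/2}\bar w_\lambda}{\tau}.\tag{2.3}$$

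The terms $1/n$ account for the estimated mean. Put

$$\bar L(\lambda,\psi)=E\|\Sigma^{1/2}(\psi\bar w_\lambda+(1-\psi)b)\|^2,\qquad L_S(\lambda,\psi;v)=\Big\|S^{1/2}\Big(\frac\psi v\hat w_\lambda+(1-\psi)b\Big)\Big\|^2.$$

Let $w_\pi$ minimize $w^\top\Sigma w+2\pi(w)$. Errors are measured on the scale

$$N(\psi)=\psi^2V_\pi+(1-\psi)^2V_b,\qquad V_\pi=w_\pi^\top\Sigma w_\pi,\quad V_b=b^\top\Sigma b.$$

**Theorem 2.1.** *Assume (A1)–(A3). For large $n$ and every $\lambda\in\Lambda$, system (2.3) has exactly one positive solution. It satisfies $c\le v_\lambda\le1$ and $c\le\tau_\lambda^2/V_\pi\le C$. Moreover:*

*(i)* $\displaystyle\sup_{\lambda\in\Lambda,\ \psi\in\mathbb R}|L(\lambda,\psi)-\bar L(\lambda,\psi)|/N(\psi)\to0$.

*(ii)* $\displaystyle\sup_{\lambda\in\Lambda,\ \psi\in\mathbb R}|L_S(\lambda,\psi;v_\lambda)-\bar L(\lambda,\psi)|/N(\psi)\to0$.

*(iii) For deterministic functions with $|\phi_n(w)-\phi_n(w')|\le\|\Sigma^{1/2}(w-w')\|$,*

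$$\sup_{\lambda\in\Lambda}|\phi_n(\hat w_\lambda)-E\phi_n(\bar w_\lambda)|/\sqrt{V_\pi}\to0.$$

Thus, whatever the restrictions are, the single number $v_\lambda$ converts in-sample variance into out-of-sample variance. Conditions (A2) and (A3) are invariant under rotations of $x_t$, so the next result shows that (A3) cannot be weakened.

**Theorem 2.2.** *Let $p\le\kappa n$. Consider returns $Ox_t$ with $O$ orthogonal, and let $\pi$ impose only $\mathbf 1^\top w=1$ and $w_i=0$ for $i>p'$. Suppose that (i) and (ii) hold at $\psi=1$, for every fixed $\lambda\in(0,1)$ and all sequences $O$ and $1\le p'\le p$. Then (A3) holds.*

Yaskov (2016) identified the same condition as necessary and sufficient for the Marchenko–Pastur law to hold for all projections. Theorem 2.1 shows that, together with (A2), it governs all the convex problems (1.1).

## 3 Bona fide estimation

It remains to estimate $v_\lambda$. For each asset let $K_i\subset\mathbb R$ be a set of at most $\kappa$ *break points*. Let

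$$\chi_j(w)=\sum_{i=1}^p\chi_{ji}(w_i),\qquad j=0,\dots,m,\quad m=o(n),$$

where each $\chi_{ji}:\mathbb R\to\mathbb R$ is convex, and affine on every component of $\mathbb R\setminus K_i$. We call $\pi$ *standard* if

$$\pi(w)=\begin{cases}\chi_0(w),&\text{if }w_i^-\le w_i\le w_i^+\text{ for all }i\text{ and }\chi_j(w)\le0\text{ for }j=1,\dots,m,\\ +\infty,&\text{otherwise,}\end{cases}$$

and the finite bounds $w_i^\pm$ belong to $K_i$. This class contains the budget constraint, short-sale bans, position caps and proportional transaction costs. It also contains limits on leverage, turnover, and sector or factor exposure.

Let $\mathcal A(w)=\{i:w_i\notin K_i\}$ be the set of *free* positions. With $S_{\mathcal A}$ denoting a principal submatrix of $S$, define

$$\hat v_\lambda=1-\frac1n\operatorname{tr}\big[S_{\mathcal A}(S_{\mathcal A}+\eta I)^{-1}\big],\qquad\mathcal A=\mathcal A(\hat w_\lambda).\tag{3.1}$$

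We need one more assumption. Like (A2) and (A3), it holds for i.i.d. entries with finite variance (Section 4).

**(A4)** For every $\epsilon>0$ there is $C_\epsilon$ such that, w.h.p., deleting at most $\epsilon n$ suitable rows of $X$ leaves a matrix of norm at most $C_\epsilon\sqrt n$.

**Theorem 3.1.** *If (A1)–(A4) hold and $\pi$ is standard, then $\sup_{\lambda\in\Lambda}|\hat v_\lambda-v_\lambda|\to0$.*

The bona fide loss is $\hat L(\lambda,\psi)=L_S(\lambda,\psi;\hat v_\lambda)$. For given $\lambda$, the optimal intensity and the relative gain over the target are

$$\psi_n^*(\lambda)=\frac{b^\top\Sigma(b-\hat w_\lambda)}{(b-\hat w_\lambda)^\top\Sigma(b-\hat w_\lambda)},\qquad L_{n;2}(\lambda)=\psi_n^*(\lambda)\,\frac{b^\top\Sigma(b-\hat w_\lambda)}{b^\top\Sigma b}.$$

Their estimators $\hat\psi_n^*$ and $\hat L_{n;2}$ are obtained by replacing $\Sigma$ with $S$ and $\hat w_\lambda$ with $\hat w_\lambda/\hat v_\lambda$.

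**Theorem 3.2.** *Assume (A1)–(A4), and let $\pi$ be standard.*

*(i)* $\displaystyle\sup_{\lambda\in\Lambda,\ \psi\in\mathbb R}|\hat L(\lambda,\psi)-L(\lambda,\psi)|/N(\psi)\to0$.

*(ii) If $E\|\Sigma^{1/2}(\bar w_\lambda-b)\|^2\ge cV_\pi$ on $\Lambda$, then $\hat\psi_n^*-\psi_n^*\to0$ and $\hat L_{n;2}-L_{n;2}\to0$ uniformly on $\Lambda$.*

*(iii) Suppose that $\pi(b)<\infty$ and $V_\pi\le\kappa\inf_{\pi(w)<\infty}w^\top\Sigma w$. The latter is automatic when there are no costs. If $(\hat\lambda,\hat\psi)$ minimizes $\hat L$ over $\Lambda\times[0,1]$ up to a factor $1+1/n$, then*

$$\frac{L(\hat\lambda,\hat\psi)}{\inf_{\Lambda\times[0,1]}L}\to1.$$

## 4 Examples

### 4.1 Distributions of the returns

Let the entries of $X$ be i.i.d. from a fixed law with mean zero and unit variance. Split $x_1=x'+x''$ coordinatewise into a bounded centred part and a part of variance at most $\delta$.

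Then $u^\top x'$ is bounded in $L^4$ and $E(u^\top x'')^2\le\delta$, which gives (A2). For $\|M\|\le1$ we have $\operatorname{Var}(x'^\top Mx')\le C_\delta p$ and $E|x_1^\top Mx_1-x'^\top Mx'|\le Cp\sqrt\delta$, which gives (A3).

For (A4), embed $X$ in a square matrix. Rebrova and Vershynin (2018) prove the following for such an $n\times n$ matrix and small $\epsilon>0$. With probability at least $1-Ce^{-c\epsilon n}$, setting some $\epsilon n\times\epsilon n$ submatrix to zero reduces the norm to at most $C_\epsilon\sqrt n$.

Thus all our results hold under finite variance. With $4+\varepsilon$ moments, Rosenthal's inequality gives (2.1), and they hold almost surely.

### 4.2 The budget constraint alone

Here every position is free. Put $\Omega=v\Sigma+\eta I$ and $w_\Omega=\Omega^{-1}\mathbf 1/\mathbf 1^\top\Omega^{-1}\mathbf 1$. Then

$$\bar w_\lambda=w_\Omega+v\tau(I-w_\Omega\mathbf 1^\top)\Omega^{-1}\Sigma^{1/2}h,$$

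and (2.3) becomes

$$v=1-\frac vn\operatorname{tr}(\Sigma\Omega^{-1})+O(n^{-1}),\qquad\tau^2=\frac{w_\Omega^\top\Sigma w_\Omega}{1-\frac{v^2}n\operatorname{tr}[(\Sigma\Omega^{-1})^2]+O(n^{-1})}.$$

These are the equivalents in Theorem 2.1 of BPT. If $p/n$ is bounded below, the random part of $\bar w_\lambda$ ensures the condition in Theorem 3.2(ii).

In BPT's notation, with their limiting ratio read as $p/n$, their statistics simplify to

$$d_1=b^\top SS_\lambda^{-1}\mathbf 1/\hat v,\qquad(1-\hat v_2')d_2=\mathbf 1^\top S_\lambda^{-1}SS_\lambda^{-1}\mathbf 1/\hat v^2.$$

Hence their estimator agrees with ours, and their Theorem 3.3 is recovered for $\lambda\in\Lambda$. The intensity printed in their (2.4) equals $\psi_n^*-1$, which does not affect convergence.

### 4.3 Long-only portfolios

Here $K_i=\{0\}$, and $\mathcal A$ is the set of assets held. If $p\le(1-1/\kappa)n$, we may take $\lambda=1$. The classical long-only sample GMV portfolio $\hat w$ therefore satisfies

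$$\frac{\hat w^\top S\hat w}{(1-|\mathcal A|/n)^2\;\hat w^\top\Sigma\hat w}\to1.$$

## 5 Summary

Double shrinkage admits a deterministic equivalent under every convex restriction. Under the standard restrictions it can be tuned optimally by a closed formula, and two moments are enough.

We give no convergence rates and report no simulations. The returns are independent over time and the target is deterministic. The endpoint $\lambda=1$ is covered only when $p/n$ stays below one, and (3.1) is proved only for standard $\pi$.

## 6 Appendix

Besides standard concentration inequalities, we use three published results.

**(R1)** (Gordon, 1988; Thrampoulidis, Oymak and Hassibi, 2015.) Let $g,\rho$ range over compact convex sets, and let $f$ be continuous and convex–concave. Let $Z,z,z'$ have independent standard normal entries. Put

$$\Phi=\min_g\max_\rho\{\rho^\top Zg+f(g,\rho)\},\qquad\Phi'=\min_g\max_\rho\{\|g\|\rho^\top z'-\|\rho\|z^\top g+f(g,\rho)\}.$$

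Then $P(|\Phi-a|>t)\le2P(|\Phi'-a|\ge t)$. By monotone approximation, a closed convex function of $g$ may be added to $f$.

**(R2)** (Lasry and Lions, 1986.) A bounded 1-Lipschitz function on a Hilbert space is uniformly within $\delta$ of a 1-Lipschitz function with $C/\delta$-Lipschitz gradient. The constant $C$ is absolute.

**(R3)** (Bellec and Zhang, 2021.) For Lipschitz $G$ and standard normal $z$,

$$E(z^\top G(z)-\operatorname{div}G(z))^2=E\|G\|^2+E\operatorname{tr}[(\nabla G)^2].$$

### 6.1 A general least squares problem

Let $a_1,\dots,a_n\in\mathbb R^d$, $d\le Cn$, be i.i.d. with $Ea_1a_1^\top=I$, and let them satisfy (A2) and (A3). Their mean need not vanish. Put $T=n^{-1}\sum_ta_ta_t^\top$ and

$$F(J)=\min_g\{\tfrac12g^\top Tg+J(g)\},$$

with minimizer $\hat g$. The law of large numbers gives $u^\top Tu\to1$ for deterministic unit vectors $u$.

Write $\operatorname{prox}_J(y)=\arg\min_g\{\frac12\|g-y\|^2+J(g)\}$. A deterministic closed proper convex $J$ is *admissible* if:

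- $g^\circ=\operatorname{prox}_J(0)$ satisfies $c\le\|g^\circ\|\le C$;
- $J(g)-\frac c2\|\Pi g\|^2$ is convex for an orthogonal projection $\Pi$ with kernel of dimension $k$, where either $k=o(n)$, or $\Pi=0$ and $d\le(1-c)n$.

It is *regular* if $\Pi=I$. Since $-g^\circ\in\partial J(g^\circ)$,

$$J(g)\ge J(g^\circ)-g^{\circ\top}(g-g^\circ)+\tfrac c2\|\Pi(g-g^\circ)\|^2.\tag{6.1}$$

Monotonicity of $\partial J$ gives, for $0<s\le t$,

$$\|\operatorname{prox}_{sJ}(0)\|\le\|\operatorname{prox}_{tJ}(0)\|\le(t/s)\|\operatorname{prox}_{sJ}(0)\|.\tag{6.2}$$

Following Celentano, Montanari and Wei (2023), we formulate the deterministic problem in a Hilbert space. Let $h\sim N(0,I_d/n)$. For square-integrable $\mathbb R^d$-valued functions of $h$, put $\langle g,g'\rangle_*=Eg^\top g'$ and

$$\ell(g)=\|g\|_*-\langle h,g\rangle_*,\qquad\mathcal F(g)=\tfrac12\ell(g)_+^2+EJ(g),\qquad\mathcal V(J)=\min\mathcal F.$$

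**Lemma 6.1.** *For admissible $J$, the functional $\mathcal F$ has a unique minimizer $\bar g$. The relations*

$$\bar g=\operatorname{prox}_{J/v}(\tau h),\qquad\tau=\|\bar g\|_*,\qquad v\tau=\ell(\bar g)\tag{6.3}$$

*hold with $c\le\tau\le C$ and $c\le v\le1$, and they have no other solution with $v,\tau>0$. For $0<\theta\le1$, the minimizer for $J+\frac\theta2\|\cdot\|^2$ is within $C\sqrt\theta$ of $\bar g$ in $\|\cdot\|_*$.*

*Proof.* We have $\ell(g)\ge(1-\sqrt{k/n})\|g\|_*-C\|\Pi g\|_*$. With (6.1), this gives $\mathcal F(g)-\mathcal F(g^\circ)\ge c\|g\|_*^2-C$. Since $\mathcal F$ is closed and convex, a minimizer exists, and $\tau=\|\bar g\|_*\le C$.

Put $\beta=\ell(\bar g)_+$. If $\beta=0$, the first term of $\mathcal F$ has zero gradient at $\bar g$, so $\bar g$ minimizes $J$ almost surely. Then $\Pi\bar g$ is constant, and $\ell(\bar g)\ge(1-\sqrt{k/n})\tau$. This forces $\bar g=0$ and hence $g^\circ=0$, a contradiction.

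Thus $v=\beta/\tau>0$, and the first-order condition is

$$\bar s:=v(\tau h-\bar g)\in\partial J(\bar g).$$

This is (6.3). Conversely, every positive solution of (6.3) satisfies the first-order condition and gives a minimizer.

The Jacobian of $\operatorname{prox}_{J/v}$ lies between $0$ and $(I+c\Pi/v)^{-1}$. Gaussian integration by parts therefore yields $0\le1-v\le k/n+Cv$, so $v\ge c$. By (6.2), $c\le\|\operatorname{prox}_{J/v}(0)\|\le\tau+\tau\|h\|_*$, so $\tau\ge c$.

The subgradient inequality for $\bar s$ gives

$$\mathcal F(g)-\mathcal F(\bar g)\ge\tfrac12(\ell(g)_+-\beta)^2+\beta\big(\|g\|_*-\langle\bar g,g\rangle_*/\tau\big).\tag{6.4}$$

Both terms vanish only at $g=\bar g$, which proves uniqueness.

For the minimizer $g$ of the perturbed problem, $t=\|g\|_*/\tau\le1$ and the left side of (6.4) is at most $\theta\tau^2/2$. The second term on the right gives $\|g-t\bar g\|_*\le C\sqrt\theta$. The first then gives $|t-1|\le C\sqrt\theta$. ∎

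**Lemma 6.2.** *For admissible $J$, w.h.p. $T+\Pi\succeq cI$ and $\|\hat g\|^2+\hat g^\top T\hat g\le C$. On this event, for all $g$,*

$$\tfrac12g^\top Tg+J(g)-F(J)\ge c\,(g-\hat g)^\top(I+T)(g-\hat g).\tag{6.5}$$

*Proof.* We use the small-ball method of Koltchinskii and Mendelson (2015). By (A2), choose $M$ with $E\min\{(a_1^\top g)^2,M^2\}\ge3/4$ for all unit $g$. Consider the unit vectors with $\|\Pi g\|\le\delta$. By symmetrization and contraction, the expected largest deviation of the corresponding empirical means is at most $CM(\sqrt{k/n}+\delta)$.

This is below $1/4$ if $k/n$ and $\delta$ are small enough constants. McDiarmid's inequality then gives $g^\top Tg\ge1/4$ for all these vectors, with probability at least $1-e^{-cn}$. The other unit vectors satisfy $g^\top\Pi g\ge\delta^2$. This proves the first claim when $k=o(n)$.

Now let $d\le(1-c)n$. Let $T_1$ be the part of $T$ formed by the first $n_1=\lceil(n+d)/2\rceil$ observations. Put $R=(T_1+\theta I)^{-1}$ and $q=E\operatorname{tr}R/n$. Let $Q=a_1^\top R_{-1}a_1/n$, where $R_{-1}$ omits $a_1$.

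One observation changes $\operatorname{tr}R$ by at most $1/\theta$. Hence $\operatorname{tr}R/n$ concentrates exponentially around $q$, and $Q-q\to0$ in probability by (A3). The Sherman–Morrison formula gives

$$d\ge E\operatorname{tr}(T_1R)=n_1E\frac{Q}{1+Q}.$$

Thus $q\le C$ for large $n$, with $C$ independent of $\theta$. W.h.p., $T_1$ therefore has at most $C\theta n$ eigenvalues below $\theta$. Fix a small $\theta$ and condition on $T_1$. Apply the first argument to the remaining observations, taking this eigenspace as the kernel. It follows that $T\succeq cI$.

The bound on $\hat g$ follows from (6.1) by comparison with $g^\circ$. Strong convexity gives (6.5). ∎

The next lemma is the main step. It uses Lindeberg's replacement method together with a small random linear term, a device familiar from spin glass theory. Here that term allows a change of measure, which removes the need for third derivatives of $J$.

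**Lemma 6.3.** *For regular $J$, $F(J)-\mathcal V(J)\to0$.*

*Proof.* By Lemma 6.2 we may restrict $g$ to a ball of large fixed radius $K\ge\tau+1$. Denote the restricted value by $F^K$.

*Step 1: concentration.* Let $F^K_{-t}$ and $g_{-t}$ be the value and minimizer without observation $t$. Then

$$0\le n(F^K-F_{-t}^K)\le\tfrac12(a_t^\top g_{-t})^2.$$

The martingale differences of $F^K$ are $(E_t-E_{t-1})(F^K-F^K_{-t})$, where $E_t$ conditions on $a_1,\dots,a_t$. Truncation and (A2) give $E|F^K-EF^K|\to0$. Under (2.1), Burkholder's inequality bounds the moment of order $2+\varepsilon/2$ by $Cn^{-1-\varepsilon/4}$, which is summable.

*Step 2: replacement.* Fix $\epsilon\in(0,1)$ and subtract $\epsilon z^\top g/\sqrt n$ from the objective, where $z\sim N(0,I_d)$ is independent of the data. This changes the expected value by at most $C\epsilon$. We replace the observations by standard normal vectors, one at a time.

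Call the current observation $a$ and condition on the others. Let $f$ be the objective without $a$ and without the linear term, equal to $+\infty$ outside the ball. Its convex conjugate $f^*$ has a $C$-Lipschitz gradient. Put

$$G(z)=\nabla f^*(\epsilon z/\sqrt n),\qquad R(z)=\nabla^2f^*(\epsilon z/\sqrt n),\qquad q=E\operatorname{tr}R(z)/n.$$

Then $\|G\|\le K$, and $0\preceq R\preceq CI$ almost everywhere. Define

$$r=a^\top G(z),\qquad Q(s)=\frac1na^\top R\Big(z-\frac{sa}{\epsilon\sqrt n}\Big)a.$$

Let $H/n$ be the increase in the value caused by adding $a$. Write $\frac12(a^\top g)^2=\max_s\{s\,a^\top g-s^2/2\}$. Duality and Taylor's formula give, almost surely,

$$H=\max_s\Big\{sr-\frac{s^2}2-\int_0^s(s-s')Q(s')\,ds'\Big\}.$$

The maximum is attained in $|s|\le|r|$. Therefore $0\le H\le r^2/2$ and

$$\Big|H-\frac{r^2}{2(1+q)}\Big|\le|r|\int_{-|r|}^{|r|}|Q(s)-q|\,ds.\tag{6.6}$$

Consider first $s=0$. The map $G$ is $C/\sqrt n$-Lipschitz, so the Gaussian Poincaré inequality gives $\operatorname{Var}(z^\top G)\le C$. By (R3), $\operatorname{Var}(\operatorname{div}G)\le C$. Since $\operatorname{tr}R=(\sqrt n/\epsilon)\operatorname{div}G$,

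$$\operatorname{Var}(\operatorname{tr}R/n)\le C/(\epsilon^2n).$$

As $a$ and $z$ are independent, (A3) now gives $E|Q(0)-q|\to0$, uniformly in $f$.

Next fix $M$, and let $\mathcal B=\{\|a\|^2\le Mn\}$ and $|s|\le M$. Given $a$, the variable $Q(s)$ arises from $Q(0)$ by shifting $z$. On $\mathcal B$, the likelihood ratio of this shift has second moment at most $\exp(M^3/\epsilon^2)$. Hence

$$E\big[|Q(s)-q|1_{\mathcal B}\big]\le e^{M^3/(2\epsilon^2)}\big(E[|Q(0)-q|^21_{\mathcal B}]\big)^{1/2}\to0,$$

because $Q(0)$ is bounded on $\mathcal B$.

Use (6.6) on $\mathcal B\cap\{|r|\le M\}$. The complement has probability at most $C/M$, and there the error is at most $r^2/2$, which is uniformly integrable by (A2). Letting $n\to\infty$ and then $M\to\infty$, we obtain, uniformly in $f$,

$$EH=\frac{E\|G(z)\|^2}{2(1+q)}+o(1).$$

The leading term does not depend on the law of $a$. Each replacement thus changes the expected value by $o(1/n)$. Summing and letting $\epsilon\to0$ shows that $EF^K$ differs from its Gaussian counterpart by $o(1)$.

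*Step 3: Gaussian data.* Write $\frac12g^\top Tg=\max_\rho\{n^{-1/2}\rho^\top Zg-\frac12\|\rho\|^2\}$. W.h.p. $\rho$ may be restricted to a large fixed ball. By (R1) and $\|z'\|/\sqrt n\to1$, it suffices to show that, in probability,

$$\min_{\|g\|\le K}\{\tfrac12(\|g\|-h^\top g)_+^2+J(g)\}-\mathcal V(J)\to0.$$

As functions of $h$, the variables $\|\bar g\|$, $h^\top\bar g$ and $J(\bar g)$ have gradients bounded by $\tau$, $\|\bar g\|+\tau\|h\|$ and $\tau\|\bar s\|$, respectively. Their variances are therefore $O(1/n)$. The choice $g=\bar g$ gives the upper bound.

For the lower bound put $\beta=v\tau$, and use $t_+^2/2\ge\beta t-\beta^2/2$ and $\bar s\in\partial J(\bar g)$. The objective is at least

$$J(\bar g)-\frac{\beta^2}2+\beta\Big(\frac{\|\bar g\|^2}\tau-h^\top\bar g\Big)-\beta K\Big|1-\frac{\|\bar g\|}\tau\Big|=\mathcal V(J)+o_P(1).\qquad∎$$

**Lemma 6.4.** *Let $J$ be admissible, $\phi$ deterministic and 1-Lipschitz, and $u$ a deterministic unit vector. Then each of the following tends to zero:*

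$$F(J)-\mathcal V(J),\qquad\phi(\hat g)-E\phi(\bar g),\qquad\hat g^\top T\hat g-v^2\tau^2,\qquad u^\top T\hat g-v\,u^\top E\bar g.$$

*Proof.* First let $J$ be regular. Since $\|\hat g\|\le C$ w.h.p. and $\|\bar g\|$ concentrates, we may truncate $\phi-\phi(0)$. By (R2), we may then assume that $\nabla\phi$ is Lipschitz. We also allow $u=0$. For $\alpha\in\{0,1\}$ define $J_t$ by

$$J_t\big(g+t(\alpha g+u)\big)=J(g)+t\phi(g).$$

For small fixed $|t|$ this function is regular, by (6.2) and nonexpansiveness of the proximal map. Evaluation at $g=\hat g$ gives, w.h.p.,

$$F(J_t)\le F(J)+t\big[(\alpha\hat g+u)^\top T\hat g+\phi(\hat g)\big]+Ct^2.$$

The convex functional $\frac12\ell_+^2$ has gradient $-\bar s$ at $\bar g$. Together with strong convexity of $J$, this gives

$$\begin{aligned}\mathcal V(J_t)&\ge\mathcal V(J)+\inf_g\Big\{t\big[E\phi(g)-\langle\bar s,\alpha g+u\rangle_*\big]+\frac c2\|g-\bar g\|_*^2\Big\}\\&\ge\mathcal V(J)+t\big[\alpha v^2\tau^2+v\,u^\top E\bar g+E\phi(\bar g)\big]-Ct^2.\end{aligned}$$

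Apply Lemma 6.3 with both signs of $t$, and let $t\to0$. This proves the claims for regular $J$.

For admissible $J$, apply them to the regular function $J+\frac\theta2\|\cdot\|^2$. By Lemma 6.1 and (6.5), w.h.p. all quantities in the statement change by at most $C\sqrt\theta$, with $C$ independent of $\theta$. Let $\theta\to0$. ∎

### 6.2 Proofs for Section 2

**Proof of Theorem 2.1.** Rescale $w$ by $V_\pi^{-1/2}$ and $\pi$ by $V_\pi^{-1}$, so that $V_\pi=1$. Put

$$a_t=(x_t,1),\qquad g=(\Sigma^{1/2}w,\nu),\qquad J(g)=\tfrac\eta2\|w\|^2+\pi(w).$$

Minimizing over $\nu$ centres the data and gives (1.1). The vectors $a_t$ satisfy the assumptions of Section 6.1.

Let $U$ be the span of the eigenvectors of $\Sigma$ with eigenvalues above $\kappa$. If $1\notin\Lambda$, the convexity requirement holds with $\ker\Pi=U\times\mathbb R$. Otherwise we take $\Pi=0$. Write $\operatorname{prox}_J(0)=(\Sigma^{1/2}w^\circ,0)$. Monotonicity of $\partial\pi$ gives

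$$\|\Sigma^{1/2}w^\circ\|^2+1\le w^{\circ\top}(2\Sigma+\eta I)w_\pi\le(2+\kappa\eta)\|\Sigma^{1/2}w^\circ\|.$$

Hence $J$ is admissible, uniformly on $\Lambda$. Since $\bar g=(\Sigma^{1/2}\bar w_\lambda,\tau h_{p+1})$, system (6.3) is (2.3). Lemma 6.1 gives the first assertions.

Apply Lemma 6.4 with $u=(\Sigma^{1/2}b,0)/\sqrt{V_b}$. Along every deterministic sequence in $\Lambda$, it gives (iii) and

$$\begin{gathered}\hat w_\lambda^\top\Sigma\hat w_\lambda-\tau^2\to0,\qquad\frac{b^\top\Sigma(\hat w_\lambda-E\bar w_\lambda)}{\sqrt{V_b}}\to0,\\ \hat w_\lambda^\top S\hat w_\lambda-v^2\tau^2\to0,\qquad\frac{b^\top S\hat w_\lambda-v\,b^\top\Sigma E\bar w_\lambda}{\sqrt{V_b}}\to0.\end{gathered}\tag{6.7}$$

Also $b^\top Sb/V_b\to1$.

To prove uniformity, and for later use, add an offset $o\in\mathbb R^n$. Let $g(\eta,o)$ minimize $\|r\|^2/(2n)+J(g)$, where $r_t=a_t^\top g+o_t$. Denote its weights and residuals by $w(\eta,o)$ and $r(\eta,o)$. Compare two such problems, and put $\Delta=g'-g$ and $D=\operatorname{diag}(\Sigma^{-1},0)$. Monotonicity of $\partial\pi$ gives

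$$\Delta^\top(T+\eta'D)\Delta\le\kappa|\eta'-\eta|\,\|g\|\|\Delta\|+(\Delta^\top T\Delta)^{1/2}\,\|o'-o\|/\sqrt n.$$

On the event of Lemma 6.2, it follows that

$$\|g'-g\|+\frac{\|r'-r\|}{\sqrt n}\le C\Big(|\eta'-\eta|\,\|g\|+\frac{\|o'-o\|}{\sqrt n}\Big).\tag{6.8}$$

The random terms in (6.7) and (iii) are therefore $C$-Lipschitz in $\eta$, w.h.p. Since convergence holds along every sequence, the deterministic terms oscillate by at most $C\delta+o(1)$ over intervals of length $\delta$. A finite grid gives uniform convergence. Expanding the quadratic forms in $(\psi,1-\psi)$ proves (i) and (ii). ∎

**Proof of Theorem 2.2.** The last part of the argument follows Yaskov (2016). Fix $\eta>0$ and a subspace of dimension $p'$. Regard $x_t$ and $S$ as projected onto this subspace.

For any unit vector $u$ in it, some $O$ maps the subspace onto the first $p'$ coordinates and $u$ to their normalized vector of ones. Then

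$$p'\big(\hat w_\lambda^\top S_O\hat w_\lambda+\eta\|\hat w_\lambda\|^2\big)=\frac1{u^\top(S+\eta I)^{-1}u},$$

where $S_O$ is the sample covariance of the rotated returns. By hypothesis and Theorem 2.1, the left side has the same deterministic equivalent as for Gaussian data. This holds for every sequence $u$, and hence uniformly in $u$.

Take reciprocals and expectations, and sum over an orthonormal basis. Centring changes the trace by at most $1/\eta$. Thus, with $R=(n^{-1}\sum_tx_tx_t^\top+\eta I)^{-1}$, the number $q=E\operatorname{tr}R/n$ equals its Gaussian counterpart up to $o(1)$.

Put $Q=x_1^\top R_{-1}x_1/n$. Then $EQ=q+o(1)$ and $E[Q/(1+Q)]=p'/n-\eta q$. For Gaussian data $Q$ concentrates. For the given data we therefore obtain

$$E\frac{(Q-EQ)^2}{(1+Q)(1+EQ)^2}=E\frac1{1+Q}-\frac1{1+EQ}\to0.$$

The Cauchy–Schwarz inequality yields $E|Q-EQ|\to0$. Finally,

$$E\big|\eta Q-\|x_1\|^2/n\big|=E\operatorname{tr}(I-\eta R_{-1})/n\le\kappa/\eta.$$

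Letting $\eta\to\infty$ proves (A3) for orthogonal projections. Every symmetric matrix of norm at most one is a difference of two convex combinations of such projections, so (A3) follows. ∎

### 6.3 Proofs for Section 3

The estimator (3.1) is discontinuous in the weights, so Lemma 6.4 does not apply to it directly. We first show that few positions can change status under a small perturbation. We keep the normalization $V_\pi=1$, and all ridge parameters correspond to points of $\Lambda$. The subscript $[p]$ selects the first $p$ coordinates.

**Lemma 6.5.** *Under the assumptions of Theorem 3.1, for each $\epsilon\in(0,1)$ there is $\delta>0$ with the following property. For every fixed $\eta$, w.h.p.,*

$$|\mathcal A(w(\eta',o))\,\triangle\,\mathcal A(w(\eta,0))|\le\epsilon n$$

*simultaneously for all $|\eta'-\eta|\le\delta$ and $\|o\|\le\delta\sqrt n$.*

*Proof.* A *configuration* consists of:

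- a set $I$ of $\lceil\epsilon n/2\rceil$ assets and a vector $e\in\prod_{i\in I}K_i$;
- a component of $\mathbb R\setminus K_i$ for each $i\in I$;
- a set $\mathcal R$ of at most $\epsilon n/8$ row indices.

There are at most $e^{Cn}$ configurations. If there are none, the claim is trivial.

The chosen components determine the partial gradients $\nabla_I\chi_0,\dots,\nabla_I\chi_m$. Let $\mathcal M\subset\mathbb R^I$ be spanned by these gradients and by the restriction of $U+\Sigma^{1/2}\mathbb R^{\mathcal R}$ to $I$. For large $n$, $\dim\mathcal M\le|I|/2$. With $w=\Sigma^{-1/2}g_{[p]}$, define

$$\Gamma(g,s)=\min_{\text{configurations}}\Big\{\|w_I-e\|+\operatorname{dist}\big((\Sigma^{1/2}s_{[p]}-\eta w)_I,\mathcal M\big)\Big\}.\tag{6.9}$$

This function is $C$-Lipschitz, because

$$\operatorname{dist}(\Sigma^{1/2}y,U)\le\sqrt\kappa\,\|y\|.\tag{6.10}$$

*Step 1: the Gaussian problem.* We show that, for any admissible penalty, $\Gamma(\bar g,\bar s)>\delta_0$ with probability tending to one. Here $\delta_0\in(0,1)$ depends on the penalty only through its admissibility constants.

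Write $\Sigma^{1/2}h_{[p]}=h'+\kappa^{-1/2}h''$, with independent Gaussian terms and $h''\sim N(0,I_p/n)$. We may restrict attention to the event $\|h''\|\le2\sqrt\kappa$. Fix a configuration and condition on everything except $\xi=h''_I$.

Suppose that two values $\xi_1,\xi_2$ both make the expression in braces in (6.9) at most $\delta_0$. Firm nonexpansiveness of the proximal map gives

$$\|\bar g_1-\bar g_2\|^2\le\tau\kappa^{-1/2}(\xi_1-\xi_2)^\top(\bar w_1-\bar w_2)_I\le C\delta_0.$$

Recall that $\bar s=v(\tau h-\bar g)$ and $v\tau\ge c$. The second term in (6.9), together with (6.10), now gives

$$\operatorname{dist}(\xi_1-\xi_2,\mathcal M)\le C\sqrt{\delta_0}.$$

The projections of all such $\xi$ onto $\mathcal M^\perp$ thus lie in one ball of radius $C\sqrt{\delta_0}$. Since $\dim\mathcal M^\perp\ge\epsilon n/4$, a volume bound shows that this ball has probability at most $(C\delta_0/\epsilon)^{\epsilon n/8}$. For small $\delta_0$, a union bound over the configurations proves the claim.

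*Step 2: transfer to the data.* For $\gamma\in(0,1]$ let

$$J_\gamma(g)=\min_{g'}\Big\{J(g')+\frac{\|g-g'\|^2}{2\gamma}\Big\}\le J(g).$$

Its gradient is $1/\gamma$-Lipschitz. It is admissible with constants independent of $\gamma$. Indeed, the convexity constant becomes $c/(1+c\gamma)$, and $\operatorname{prox}_{J_\gamma}(0)=\operatorname{prox}_{(1+\gamma)J}(0)/(1+\gamma)$, to which (6.2) applies.

Let $\hat g_\gamma$ be the sample minimizer for $J_\gamma$, and let $r_\gamma$ be its residual vector. Apply Lemma 6.4 to the $C/\gamma$-Lipschitz function $\min\{1,\Gamma(g,\nabla J_\gamma(g))\}$. Since $\nabla J_\gamma(\hat g_\gamma)=-T\hat g_\gamma$, Step 1 gives, w.h.p.,

$$\Gamma(\hat g_\gamma,-T\hat g_\gamma)\ge\delta_0/2.\tag{6.11}$$

Now let $\bar g,\bar s$ refer to $J$. We have

$$J_\gamma(g)\ge J(\bar g)+\bar s^\top(g-\bar g)-\gamma\|\bar s\|^2/2.$$

Hence $\mathcal V(J)-\mathcal V(J_\gamma)\le C\gamma$, and by Lemma 6.4 also $F(J)-F(J_\gamma)\le C\gamma$ w.h.p. Apply (6.5) for $J_\gamma$ at the point $g(\eta,0)$, and then use (6.8). W.h.p., for all $(\eta',o)$ in the statement,

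$$\|g(\eta',o)-\hat g_\gamma\|+\|r(\eta',o)-r_\gamma\|/\sqrt n\le C(\sqrt\gamma+\delta).\tag{6.12}$$

*Step 3: conclusion.* Suppose that the symmetric difference exceeds $\epsilon n$. Then there is a set $I$ of the required size on which one of the two solutions equals a vector $e$ of break points, while the other is free. Denote the weights, residuals and ridge parameter of the free solution by $\tilde w,\tilde r,\tilde\eta$. Use the components containing the $\tilde w_i$, and take $\mathcal R$ from (A4) with $\epsilon/8$.

The first-order condition says that

$$\tilde s=-n^{-1}\Sigma^{1/2}X\tilde r-\tilde\eta\tilde w\in\partial\pi(\tilde w).$$

Near $\tilde w$, the function $\pi$ is constant along every direction which is supported on $I$ and orthogonal to all $\nabla_I\chi_j$. Therefore $\tilde s_I\in\mathcal M$. By (A4) and (6.10), every $r\in\mathbb R^n$ satisfies

$$\operatorname{dist}\big(n^{-1}\Sigma^{1/2}Xr,\ U+\Sigma^{1/2}\mathbb R^{\mathcal R}\big)\le C_\epsilon\|r\|/\sqrt n.$$

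Since $(T\hat g_\gamma)_{[p]}=Xr_\gamma/n$, inequality (6.12) yields

$$\Gamma(\hat g_\gamma,-T\hat g_\gamma)\le C_\epsilon(\sqrt\gamma+\delta).$$

For small $\gamma$ and $\delta$, this contradicts (6.11). ∎

**Proof of Theorem 3.1.** Fix $\eta$ and $\epsilon$, and take $\delta\le\epsilon$ from Lemma 6.5. Let $\sigma=\delta/2$, and let $\zeta\sim N(0,I_n)$ be independent of $X$.

The problem with offset $\sigma\zeta$ fits Section 6.1. Take $a_t=(x_t,1,\zeta_t)$ and constrain the last coordinate of $g$ to equal $\sigma$. The resulting penalty is admissible; denote its parameter $v$ by $v^\sigma$.

By Lemma 6.4, $v^\sigma$ is asymptotically equal to $\|r\|/\sqrt n$ divided by the norm of the minimizer. Hence (6.8) gives $|v^\sigma-v_\lambda|\le C\sigma+o(1)$. Taking $u$ to be the last coordinate vector in Lemma 6.4 gives

$$Z-v^\sigma\to0,\qquad Z=\frac{\zeta^\top r(\eta,\sigma\zeta)}{n\sigma}.$$

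By Markov's inequality, $P(|Z-v^\sigma|>t\mid X)\to0$ for every $t>0$. By (6.8), $E(Z^2\mid X)\le C/\sigma^2$ w.h.p. Consequently,

$$E(Z\mid X)-v^\sigma\to0.\tag{6.13}$$

We compute this conditional expectation on the event of Lemma 6.2. Partition the offsets into finitely many sets according to two features of the solution: the break point or component containing each weight, and the set of binding constraints $\chi_j$.

On each set, the solution minimizes a quadratic function over a fixed affine space. Its direction space $\mathcal D$ has codimension at most $m$ in $\mathbb R^{\mathcal A(w(\eta,o))}$. The Lipschitz map $o\mapsto r(\eta,o)$ agrees there with an affine map. Thus, for almost every $o$,

$$\operatorname{div}_or=n-1-\operatorname{df}(\mathcal D),\qquad\operatorname{df}(\mathcal D)=\operatorname{tr}\big[S_{\mathcal D}(S_{\mathcal D}+\eta I)^{-1}\big],$$

where $S_{\mathcal D}$ is the compression of $S$ to $\mathcal D$. Gaussian integration by parts gives

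$$E(Z\mid X)=1-\frac1n-\frac1nE(\operatorname{df}(\mathcal D)\mid X).$$

By eigenvalue interlacing, adding or removing one dimension changes $\operatorname{df}$ by at most one. On the event of Lemma 6.5, whenever $\|\zeta\|\le2\sqrt n$,

$$|\operatorname{df}(\mathcal D)-n(1-\hat v_\lambda)|\le\epsilon n+m.$$

Since $0\le\operatorname{df}\le n$, the remaining values of $\zeta$ are negligible. With (6.13), this gives $|\hat v_\lambda-v_\lambda|\le C\epsilon$ w.h.p.

Finally, $S+\eta I\succeq cI$ on the event of Lemma 6.2. For a fixed subspace, $\operatorname{df}/n$ is therefore $C$-Lipschitz in $\eta$. By Lemma 6.5, $\hat v$ varies by at most $C\epsilon$ within distance $\delta$ of each point of a finite grid. By (6.7) and (6.8), the same holds for $v$, up to $o(1)$. As $\epsilon$ is arbitrary, the convergence is uniform. ∎

**Proof of Theorem 3.2.** Part (i) follows from Theorem 3.1, the bound $v_\lambda\ge c$, and the uniform version of (6.7).

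For (ii), the triangle inequality gives

$$\sqrt{V_b}\le\big(E\|\Sigma^{1/2}(\bar w_\lambda-b)\|^2\big)^{1/2}+C\sqrt{V_\pi}.$$

By the hypothesis, the common equivalent of the denominators of $\psi_n^*$ and $\hat\psi_n^*$ is thus at least $c(V_\pi+V_b)$. Divide these denominators by $V_\pi+V_b$ and the numerators by $\sqrt{V_b(V_\pi+V_b)}$. By (6.7), the true and estimated quantities then have the same bounded equivalents, uniformly on $\Lambda$. Both claims follow.

For (iii), every portfolio with $\psi\in[0,1]$ lies in the domain of $\pi$, so $L\ge V_\pi/\kappa$. Moreover, w.h.p.,

$$(1-\psi)\sqrt{V_b}\le\sqrt L+C\sqrt{V_\pi}\le C\sqrt L.$$

Hence $N(\psi)\le CL$, and (i) gives $\sup_{\Lambda\times[0,1]}|\hat L/L-1|\to0$. This implies the assertion. ∎
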